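# SQUARE-ROOT WIDTH: A MOMENT THRESHOLD FOR GALERKIN OPERATOR DECODERS WITH UNRESTRICTED ENCODERS AND READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query-based neural operators represent families of PDE solutions through shared coordinate features. Existing uniform guarantees, however, need either a basis that grows with the accuracy or a latent code at least as long as the dimension $N$ of the input set. We study how narrow the Galerkin cross-attention decoder of SymOnet can be when its token map, query map, and readout are arbitrary continuous functions. Suppose there are $H$ heads, $c$ output channels, a compact query set of dimension $\nu<H$, and enough tokens and residual width to carry the heads. We prove that head dimension $d_h\ge\sqrt{2N/(H-\nu)}+c+2$ suffices to approximate every continuous operator on every compact $N$-dimensional input set, uniformly and to any accuracy. If $d_h\le\sqrt{2N/H}$ and there are at least $2N+3$ query points, some such operator has a positive error floor. On finite query grids with at least that many points, the threshold is therefore determined up to $c+2$. For every fixed $H$, it has order $\sqrt N$. This saving requires high precision: for Lipschitz operators on an input cube and a query cube, bounded readout gain is possible exactly when $Hd_h\ge N$.

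## 1 INTRODUCTION

Neural operators replace repeated PDE solves with a learned map from an input function and a query coordinate to a solution value. The constructions of Chen & Chen (1995) and DeepONet (Lu et al., 2021) combine the two through an inner product. The resulting solutions lie in one linear space, whose dimension must generally grow as the tolerance shrinks (Lanthaler et al., 2022). Nonlinear decoders remove this growth (Seidman et al., 2022; Franco et al., 2023). They give every query the same latent code, which must then be long enough to describe the input.

Galerkin attention (Cao, 2021; Li et al., 2023) offers a third interface. The input determines $H$ key–value moment matrices of size $d_h\times d_h$, and a query reads one matrix–vector product from each. SymOnet (Anonymous, 2026) makes this factorization explicit in its Proposition A.5. Its approximation guarantee, Theorem 3.1, concerns a linear shared basis of unspecified size. This leaves open how small the heads can be if the nonlinear readout is used.

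There are two natural candidates for the limiting resource. The decoder stores $Hd_h^2$ numbers about the input, but a query receives only $Hd_h$. When $Hd_h<N$, every query necessarily confuses distant points of an $N$-dimensional input cube. Storing each query's answer separately does not help, because the number of queries is unbounded. We show that the stored count nevertheless governs universality, while the received count governs stable approximation. **Our contributions are the following.**

- **Universality at square-root width.** Heads of dimension $O(\sqrt N)$ suffice at every accuracy when the surrounding maps are unrestricted. One query map serves an entire compact family of operators, which gives a fixed-width version of SymOnet's theorem.
- **A matching moment threshold.** With at most $2N$ moment entries, universality fails. For sufficiently large finite query sets, the upper and lower bounds on $d_h$ differ by at most $c+2$. In general, their leading terms differ by the factor $\sqrt{H/(H-\nu)}$.
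- **A separate threshold for stability.** On cubes, total head width $w=Hd_h<N$ forces gain at least of order $\varepsilon^{1-N/w}$ for some Lipschitz operator. Width $w\ge N$ permits bounded gain.

## 2 RELATED WORK

Earlier work bears on our results in two ways: through the size of operator decoders, and through dimension theory.

**From linear bases to nonlinear decoders.** Lanthaler et al. (2022) bound the error of linear reconstruction from below, and NOMAD (Seidman et al., 2022) avoids that obstruction with a nonlinear decoder. The closest accuracy-independent result we know is due to Franco et al. (2023). For solution sets with $N$ parameters, they obtain latent dimension at most $2N+1$ under Lipschitz dependence, and exactly $N$ under injectivity on a parameter set with interior. We keep about $2N$ stored numbers while reducing the number delivered to a query to $O(\sqrt N)$.

Weihs & Schaeffer (2026) and Liu & Shen (2026) bound total parameter counts, which we leave unrestricted. Sanford et al. (2023) prove attention lower bounds at finite precision. Opazo (2026) proves feature-rank bounds for nonnegative kernel attention with affine or polynomial readouts. Our main threshold allows every continuous readout and unlimited precision.

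**Dimension theory and superposition.** The number $2N+1$ appears in the superposition theorems of Kolmogorov (1957) and Ostrand (1965), and Sternfeld (1985) proved its optimality there. We borrow Ostrand's separated covers and the general-position argument behind the Menger–Nöbeling embedding theorem. The observation that one monomial dominates at most scales is the classical Newton polygon argument. Our new step, Lemma A.3, combines these tools with interpolation so that one small matrix serves arbitrarily many queries. Falconer's sets with prescribed projections (Falconer, 1986) are similar in spirit, but allow exceptional sets of measure zero.

Our topological lower bounds apply the van Kampen–Flores and Borsuk–Ulam theorems directly, in the manner of DeVore et al. (1989). The gain bound follows the entropy-counting tradition of Kolmogorov & Tikhomirov (1959). Cohen et al. (2022) study stability for query-independent codes.

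## 3 METHODOLOGY

### 3.1 Problem Setup

Let $X$ be a compact metric space of covering dimension at most $N$, where $N\ge1$. This means that $X$ has arbitrarily fine finite open covers in which no point lies in more than $N+1$ sets. Every compact subset of $\mathbb R^N$ qualifies.

Let the query set $Q\subset\mathbb R^{d_q}$ be compact, with covering dimension at most $\nu$. One may always take $\nu=d_q$, and one may take $\nu=0$ when $Q$ is finite. An operator is a function $G\in C(X\times Q;\mathbb R^c)$. Errors are suprema over inputs, queries, and output channels.

### 3.2 Galerkin Decoder

We use the decoder of Anonymous (2026, Eqs. (20)–(21)), with $n$ tokens and model width $d$.

**1) Token and query maps.** These are continuous maps $Z:X\to\mathbb R^{n\times d}$ and $x:Q\to\mathbb R^d$.

**2) Moments.** For $z\in\mathbb R^n$ with mean $\bar z$, and a fixed offset $\epsilon>0$, put
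$$\mathsf N(z)=\frac{z-\bar z\mathbf 1}{(n^{-1}\|z-\bar z\mathbf 1\|_2^2+\epsilon)^{1/2}}.$$
For head $\ell$, let $k_{\ell,i},v_{\ell,i}\in\mathbb R^{d_h}$ be the rows of $\mathsf N(Z(A)W_{K,\ell})$ and $\mathsf N(Z(A)W_{V,\ell})$, normalized columnwise. The prescribed rotary matrices $R_\ell(\cdot)$ are continuous and block diagonal, with planar rotation blocks and possibly one fixed coordinate. For token positions $s_i$, set
$$M_\ell(A)=\frac1n\sum_{i=1}^nR_\ell(s_i)k_{\ell,i}v_{\ell,i}^\top,\qquad u_\ell(q)=R_\ell(q)W_{Q,\ell}x(q).\tag{1}$$
Each normalized column has squared norm at most $n$, so $\|M_\ell(A)\|_F\le d_h$.

**3) Readout.** With $\rho:\mathbb R^d\to\mathbb R^c$ continuous, the prediction is
$$\widehat G(A,q)=\rho\big(x(q)+W_O\,o(A,q)+b_O\big),\qquad o(A,q)=\big(M_\ell(A)^\top u_\ell(q)\big)_{\ell=1}^H.\tag{2}$$
The map $\rho$ absorbs all adapters and feed-forward layers after attention. We call $x$, the projection matrices, and $b_O$ the *shared parameters*. The maps $Z$ and $\rho$ may depend on the task.

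Our upper bounds assume the size condition
$$n\ge2d_h+1,\qquad d\ge2Hd_h+d_q.\tag{S}$$
The lower bounds hold for all $n$ and $d$.

### 3.3 Outline of the Construction

We cover $X$ by small cells and write their labels into the rows of a moment matrix. Query $j$ uses the vector $(1,t_j,\dots,t_j^{d_h-1})$, with rapidly increasing $t_j$. For most queries one row dominates. The query then learns a cell containing the input, and the readout supplies the answer.

For any given input, dominance fails for at most $d_h-1$ queries, however many queries there are. One extra column flags these exceptions, and $c$ further columns store their answers by interpolation. A query can therefore confuse distant inputs only when their answers agree.

### 3.4 Theoretical Analysis

**Theorem 3.1 (Square-root width suffices).** *Assume (S) and one of the following conditions:*

*(a) $H>\nu$ and $d_h\ge\sqrt{2N/(H-\nu)}+c+2$;*

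*(b) $Hd_h^2\ge CN$, where $C$ is a constant depending only on $\nu$ and $c$.*

*For every compact family $\mathcal G\subset C(X\times Q;\mathbb R^c)$ and every $\varepsilon>0$, there are shared parameters such that each $G\in\mathcal G$ admits continuous $Z$ and $\rho$ with $\|\widehat G-G\|_\infty<\varepsilon$.*

The proof occupies Appendices A.1–A.5. The sizes $H,d_h,n,d$ depend on neither $\varepsilon$ nor the family.

To compare with SymOnet, we recall what its Assumption A.1 provides. Tasks $\tau$ range over a compact metric space $\mathfrak P$. The admissible pairs $(\tau,S_ha)$ of tasks and sampled inputs form a compact set $\mathcal E_h\subset\mathfrak P\times\mathbb R^{n_h}$. A continuous function $g_h$ on $\mathcal E_h\times Q$ approximates the exact solutions within the discretization error $\omega(e_h)$.

**Corollary 3.2 (Family-wise approximation at fixed width).** *In this setting, let $X$ be the set of all sampled inputs, and take sizes as in Theorem 3.1. For $\varepsilon>0$ and $0<\delta<1$, finitely many Gaussian Fourier features give the following with probability at least $1-\delta$. A shared query map linear in those features, together with task-specific one-hidden-layer GELU networks $Z$ and $\rho$, attains uniform solution error at most $\omega(e_h)+\varepsilon$.*

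The feature count and the hidden widths of these networks may grow as $\varepsilon$ decreases. The attention sizes stay fixed.

**Theorem 3.3 (Moment lower bound).**

*(a) Let $X$ be the $N$-skeleton of the simplex with $2N+3$ vertices, and suppose $|Q|\ge2N+3$. There is an operator $G$, linear in $A$ and with values in $[0,1]$, for which every decoder with $Hd_h^2\le2N$ has error at least $1/(2N+2)$. If $|Q|\ge2^{2N+3}$, the floor can be made $1/2$.*

*(b) Let $X=[0,1]^N$ and $|Q|\ge N$. There is such an operator for which every decoder with $Hd_h^2<N$ has error at least $1/2$.*

The proof is in Appendix A.6. Error $1/2$ is already achieved by a constant prediction.

Let $d_h^*$ be the least head dimension that is universal for all compact input sets of dimension at most $N$. For $H>\nu$ and $|Q|\ge2N+3$, the two theorems give
$$\boxed{\ \sqrt{\frac{2N}{H}}\;<\;d_h^*\;\le\;\left\lceil\sqrt{\frac{2N}{H-\nu}}\,\right\rceil+c+2.\ }\tag{3}$$
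Condition (b) of Theorem 3.1 gives order $\sqrt N$ also when $H\le\nu$, including a single head.

To measure stability, write $\rho_q(o)=\rho(x(q)+W_Oo+b_O)$ and define the *gain*
$$\Gamma=\sup_{q\in Q}\ \operatorname{Lip}(\rho_q)\max_\ell\|u_\ell(q)\|_2.$$
Moving scale between the queries and the readout leaves $\Gamma$ unchanged.

**Theorem 3.4 (Stable approximation needs linear width).** *Let $X=[0,1]^N$, $Q=[0,1]^{d_q}$ with $d_q\ge1$, $c=1$, and $w=Hd_h$.*

*(a) If $w<N$, there are $c_0,\varepsilon_0>0$ depending only on $N,H,d_h$ with the following property. For each $0<\varepsilon<\varepsilon_0$, some $1$-Lipschitz $G$ forces every decoder of error at most $\varepsilon$ to have $\Gamma\ge c_0\varepsilon^{1-N/w}$.*

*(b) If $w\ge N$ and (S) holds, every $1$-Lipschitz $G$ is represented exactly with $\Gamma\le4\sqrt{d_h}$.*

The proof is in Appendix A.7.

## 4 EXAMPLES

### 4.1 Main Examples

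**Fields on a grid.** Four input channels on a $64\times64$ grid give $N\le16384$. Take $\nu=3$ and $c=4$. Under (S), eight heads of dimension $87$ are universal, so each query receives $696$ numbers. On the full input cube, eight heads of dimension $45$ are not universal.

**Linear transport.** The operator in Theorem 3.3(a) can be a PDE solution map. Choose the profiles $\psi_a$ of Appendix A.6 to be smooth periodic functions of one variable $y$. Then $\sum_aA_a\psi_a(y-t)$ solves $\partial_tu+\partial_yu=0$, and its initial data form an $N$-dimensional compact set. On a space–time query domain containing the initial circle, no decoder with at most $2N$ moment entries improves on the constant prediction.

### 4.2 Role of Each Ingredient

Table 1: Input-dependent numbers needed per query for arbitrarily accurate approximation on $[0,1]^N\times[0,1]^{d_q}$, with $c=1$.

| Decoder | Number needed |
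|---|---|
| Linear shared basis | No finite number |
| Query-independent code, continuous readout | $N$ |
| Galerkin, bounded gain, $1$-Lipschitz operators | $N$ |
| Galerkin, unrestricted gain, fixed $H$ | $\Theta(\sqrt N)$ |

For the first row, the matrix $(e^{a_iq_j})$ at $p+1$ distinct inputs and queries is invertible. It is therefore not a limit of matrices of rank $p$, so no basis size $p$ serves $G=e^{A_1q_1}$ at all accuracies. For the second row, the proof of Theorem 3.3(b) gives necessity, and the identity code gives sufficiency.

### 4.3 Discussions

The lower bounds apply to SymOnet with any weights and adapters. The upper bounds use an unrestricted token map, as SymOnet's own theorem uses an unrestricted coefficient network. We do not claim that its particular self-attention encoder realizes our maps, or that training finds them.

The shared query map depends on the tolerance and on the family's modulus of continuity. Theorem 3.4 shows that no construction can remain uniformly well conditioned once $Hd_h<N$.

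## 5 CONCLUSION

With unrestricted continuous encoders and readouts, the growing basis in SymOnet's approximation theorem can be replaced by Galerkin heads of fixed dimension $\Theta(\sqrt N)$, and no smaller order is possible. Universality is governed by the moment count $Hd_h^2$. Bounded-gain approximation on cubes is governed by the width $Hd_h$.

We leave open whether $H-\nu$ can be replaced by $H$ in (3) when $\nu>0$. It is also open whether one query map of square-root width can serve all accuracies.

## A DETAILED ANALYSIS AND PROOFS

Appendices A.1 and A.2 supply two standard tools. Appendix A.3 contains the main construction, and Appendix A.4 realizes it with normalized rotary heads. The remaining sections prove the stated results.

### A.1 Separated Covers

The following is a form of Ostrand's covering theorem. We include a proof.

**Lemma A.1 (Separated covers).** *Let $Y$ be a compact metric space of dimension at most $m\ge0$. For $\Delta>0$ and an integer $F\ge1$, there are finitely many continuous functions $\lambda_{f,a}:Y\to[0,1]$, with $1\le f\le F$, such that:*

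*(i) every cell $\{\lambda_{f,a}>0\}$ has diameter less than $\Delta$;*

*(ii) cells in the same family $f$ are disjoint;*

*(iii) each point is covered by all but at most $m$ of the families.*

*Proof.* Take a finite open cover of mesh less than $\Delta$ and multiplicity at most $m+1$, with a subordinate partition of unity $(\pi_a)_{a=1}^L$. Put $\sigma_0=0$, $\sigma_a=\sum_{b\le a}\pi_b$, and $\theta_f=f/(F+1)$. Define
$$\lambda_{f,a}=\max\{0,\min(\theta_f-\sigma_{a-1},\ \sigma_a-\theta_f)\}.$$
Positivity means $\sigma_{a-1}<\theta_f<\sigma_a$. This implies $\pi_a>0$ and holds for at most one $a$, which proves (i) and (ii).

At a given point, at most $m+1$ of the $\pi_a$ are positive. The sums $\sigma_a$ therefore take at most $m$ distinct values in $(0,1)$. Family $f$ misses the point only if $\theta_f$ is one of them. □

### A.2 Readouts from Collision Bounds

**Lemma A.2 (Continuous readout).** *Let $K$ be a compact metric space, and let $\Phi:K\to\mathbb R^d$ and $G:K\to\mathbb R^c$ be continuous. Suppose $\Phi(z)=\Phi(z')$ implies $\|G(z)-G(z')\|_\infty<\varepsilon$. Then some continuous $\rho:\mathbb R^d\to\mathbb R^c$ satisfies $\|\rho\circ\Phi-G\|_\infty<\varepsilon$.*

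*Proof.* The pairs with $\|G(z)-G(z')\|_\infty\ge\varepsilon$ form a compact set. On this set $\|\Phi(z)-\Phi(z')\|_2\ge\gamma$ for some $\gamma>0$. Cover $\Phi(K)$ by finitely many open $\gamma$-balls centered at points $\Phi(z_i)$. Put
$$\beta_i(y)=(\gamma-\|y-\Phi(z_i)\|_2)_+,\qquad \beta_*=\min_{\Phi(K)}\sum_i\beta_i>0,$$
and define
$$\rho(y)=\frac{\sum_i\beta_i(y)G(z_i)}{\max\{\beta_*,\sum_i\beta_i(y)\}}.$$
Then $\rho(\Phi(z))$ is a convex combination of values at distance less than $\varepsilon$ from $G(z)$. Compactness keeps the uniform bound strict. □

### A.3 One Moment Matrix for Arbitrarily Many Queries

**Lemma A.3 (Cell identification or stored answer).** *Let $k,r,J\ge1$. Take $kr$ families of cells on $X$ satisfying (i) and (ii) of Lemma A.1, and let $X'$ be the union of their cells. There are vectors $\xi_1,\dots,\xi_J\in\mathbb R^k$ with the following property.*

*For any continuous $g_1,\dots,g_J:X\to\mathbb R^c$, there is a continuous map $M:X\to\mathbb R^{k\times(2r+1+c)}$ such that, for all $A\in X'$, $A'\in X$, and $j\le J$,*
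$$M(A)^\top\xi_j=M(A')^\top\xi_j\quad\Longrightarrow\quad \operatorname{dist}(A,A')<\Delta\ \text{ or }\ g_j(A)=g_j(A').\tag{4}$$

The size of $M$ does not depend on $J$ or on the number of cells.

*Proof.* We construct a vector polynomial of degree less than $k$ in a variable $t$. Its coefficients will be the rows of $M(A)$.

**Step 1: Cell labels.** Give each pair $(f,a)$ a distinct real number $s$ and the label
$$e_{f,a}=(1,s,\dots,s^{2r-1})\in\mathbb R^{2r}.$$
Any set of at most $2r$ labels is linearly independent. Hence two disjoint nonempty sets of at most $r$ labels have disjoint convex hulls. There are finitely many such pairs, so some $\gamma>0$ bounds all their distances from below. Let $B$ be the largest norm of a label, and choose
$$\Lambda>\max\{1,4Bk/\gamma\},\qquad t_j=\Lambda^{3j},\qquad \xi_j=(1,t_j,\dots,t_j^{k-1}).$$
These choices do not involve the $g_j$.

Split the families into groups $\mathcal F_0,\dots,\mathcal F_{k-1}$ of size $r$. Define
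$$m_i(A)=\sum_{f\in\mathcal F_i}\sum_a\lambda_{f,a}(A)e_{f,a},\qquad P(A,t)=\sum_{i=0}^{k-1}t^im_i(A).$$
Let $\mu_i(A)\ge0$ be the first coordinate of $m_i(A)$, and put $\mu=\sum_i\mu_i$. Then $X'=\{\mu>0\}$. The first coordinate of $P$ is
$$D(A,t)=\sum_it^i\mu_i(A),$$
which for $t>0$ is positive exactly on $X'$.

If $\mu_i(A)>0$, the point $p_i(A)=m_i(A)/\mu_i(A)$ is a convex combination of at most $r$ labels. All of their cells contain $A$.

**Step 2: Few queries are ambiguous.** For $A\in X'$, let
$$I_j(A)=\Big\{i:\ t_j^i\mu_i(A)\ge\Lambda^{-1}\max_{i'}t_j^{i'}\mu_{i'}(A)\Big\},\qquad C_j=\{A\in X':|I_j(A)|\ge2\}.$$
Each $C_j$ is closed in $X'$. We claim that every $A\in X'$ lies in at most $k-1$ of these sets.

Suppose $j<j'$, $i\in I_j(A)$, and $i'\in I_{j'}(A)$. Then $\mu_i,\mu_{i'}>0$, and
$$t_j^i\mu_i\ge\Lambda^{-1}t_j^{i'}\mu_{i'},\qquad t_{j'}^{i'}\mu_{i'}\ge\Lambda^{-1}t_{j'}^i\mu_i.$$
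Multiplying gives $(t_{j'}/t_j)^{i-i'}\le\Lambda^2$. Since $t_{j'}/t_j\ge\Lambda^3$, we obtain $i\le i'$.

Thus $\max I_j(A)\le\min I_{j'}(A)$. The intervals $[\min I_j(A),\max I_j(A)]$ have disjoint interiors in $[0,k-1]$. Those with $A\in C_j$ have length at least one, which proves the claim.

If $A\in X'\setminus C_j$, then $I_j(A)=\{i\}$ for some $i$. The point $P(A,t_j)/D(A,t_j)$ is a convex combination of the points $p_{i'}(A)$, in which each $i'\ne i$ has weight less than $1/\Lambda$. Therefore
$$\left\|\frac{P(A,t_j)}{D(A,t_j)}-p_i(A)\right\|_2\le\frac{2Bk}{\Lambda}<\frac\gamma2.\tag{5}$$

**Step 3: A flag for ambiguous queries.** Let $S$ range over the subsets of $\{1,\dots,J\}$ of size at most $k-1$. By Step 2, the open sets $X'\setminus\bigcup_{j\notin S}C_j$ cover $X'$. Take a subordinate partition of unity $(\pi_S)$ on the metric space $X'$, and put
$$E(A,t)=\sum_S\pi_S(A)\,t^{k-1-|S|}\prod_{j\in S}(t-t_j).$$
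This polynomial is monic of degree $k-1$, with bounded continuous coefficients. If $A\in C_j$ and $\pi_S(A)>0$, then $j\in S$. Hence
$$C_j\subset C_j':=\{A\in X':E(A,t_j)=0\}.$$
The sets $C_j'$ are closed in $X'$. Since $E(A,\cdot)$ has at most $k-1$ roots, each $A$ again lies in at most $k-1$ of them.

**Step 4: Answers for flagged queries.** Take a partition of unity $(\pi_S')$ subordinate to the cover by the sets $X'\setminus\bigcup_{j\notin S}C_j'$. Let $L_{S,j}$ be the Lagrange basis polynomials on the nodes $\{t_j:j\in S\}$. Define
$$Y(A,t)=\sum_S\pi_S'(A)\sum_{j\in S}L_{S,j}(t)\,D(A,t_j)\,g_j(A).$$
This has degree less than $k$. If $A\in C_j'$, every $S$ with positive weight contains $j$, so
$$Y(A,t_j)=D(A,t_j)g_j(A)\qquad(A\in C_j').\tag{6}$$

The coefficients of $\mu E$ and $Y$ are bounded by a constant times $\mu(A)$. They therefore extend continuously by zero outside $X'$. Let the rows of $M(A)$ be the coefficients of $1,t,\dots,t^{k-1}$ in $(P,\mu E,Y)$. Then
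$$M(A)^\top\xi_j=\big(P(A,t_j),\ \mu(A)E(A,t_j),\ Y(A,t_j)\big).$$

**Step 5: Collisions.** Suppose this vector is the same at $A\in X'$ and $A'\in X$. Its first coordinate is positive, so $A'\in X'$.

If the flag coordinate is zero, both inputs lie in $C_j'$. Equation (6) then gives $g_j(A)=g_j(A')$.

If the flag coordinate is nonzero, neither input lies in $C_j$. By (5), there are $i,i'$ with $\|p_i(A)-p_{i'}(A')\|_2<\gamma$. By the choice of $\gamma$, these two convex combinations share a label. Its cell contains both inputs, so $\operatorname{dist}(A,A')<\Delta$. □

### A.4 Realization by Normalized Rotary Heads

**Lemma A.4 (Prescribed moments).** *Assume (S), and let $\tilde u_\ell:Q\to\mathbb R^{d_h}$ be continuous. There are shared parameters with $u_\ell=\tilde u_\ell$ and the following property. For any continuous $\tilde M_\ell:X\to\mathbb R^{d_h\times d_h}$ and any $\kappa>0$ with $\kappa\sup_{\ell,A}\|\tilde M_\ell(A)\|_F\le1/4$, some continuous $Z$ gives $M_\ell=\kappa\tilde M_\ell$. The readout then receives*
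$$\Phi(A,q)=\Big(q,\ \big(R_\ell(q)^\top\tilde u_\ell(q)\big)_\ell,\ \kappa\big(\tilde M_\ell(A)^\top\tilde u_\ell(q)\big)_\ell,\ 0\Big).\tag{7}$$

*Proof.* Let $x(q)$ consist of the first two blocks of (7), padded with zeros. Let $W_{Q,\ell}$ select $R_\ell(q)^\top\tilde u_\ell(q)$, let $W_O$ write into the third block, and set $b_O=0$. Let the key and value projections select $2H$ disjoint blocks of token coordinates.

Every centered $y\in\mathbb R^n$ with $\|y\|_2^2<n$ has the continuous preimage
$$\frac{\sqrt\epsilon\,y}{\sqrt{1-\|y\|_2^2/n}}$$
under $\mathsf N$. It therefore suffices to prescribe normalized keys and values whose columns are centered and have squared norm less than $n$.

Fix a head and omit its index. The vector $\mathbf 1$ and the vectors $(R(s_i)_{ab})_{i=1}^n$ span a space of dimension at most $d_h+1$, because each rotation block contributes one cosine and one sine. By (S), its orthogonal complement contains $d_h$ orthogonal vectors of squared norm $n/4$. Use them as the value columns, with rows $v_i$, and set
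$$k_i=4\kappa R(s_i)^\top\tilde M(A)v_i.$$
Orthogonality gives $\sum_iv_i=0$ and $\sum_ik_i=0$. Since $n^{-1}\sum_iv_iv_i^\top=I/4$, we also have
$$\frac1n\sum_i\|k_i\|_2^2=4\kappa^2\|\tilde M(A)\|_F^2\le\frac14,\qquad \frac1n\sum_iR(s_i)k_iv_i^\top=\kappa\tilde M(A).$$
The columns are admissible and produce the required moment. □

### A.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* A *unit* is a continuous $k\times(2r+1+c)$ matrix function of $A$, paired with a continuous $k$-vector function of $q$. We first prove the conclusion whenever $U$ units fit into the heads and
$$(U-\nu)kr>N.\tag{8}$$

The compact family $\mathcal G$ is uniformly equicontinuous. Choose $\Delta$ so that each $G\in\mathcal G$ changes by at most $\varepsilon/4$ when both arguments move by less than $\Delta$.

Apply Lemma A.1 to $X$ with $Ukr$ families, and give $kr$ families to each unit. Let $X_p'$ be the set covered by the families of unit $p$. Each input is missed by at most $N$ families, so it lies outside at most $N/(kr)$ of the sets $X_p'$.

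Apply Lemma A.1 to $Q$ with $U$ families, obtaining functions $\chi_{p,j}$. Choose a point $q_{p,j}$ in each nonempty cell, and choose it arbitrarily for an empty cell. For unit $p$, apply Lemma A.3 with $g_j=G(\cdot,q_{p,j})$. This gives a matrix function $M^{(p)}$ and vectors $\xi_{p,j}$ that do not depend on $G$. Define the unit's query by
$$u^{(p)}(q)=\sum_j\chi_{p,j}(q)\xi_{p,j}.$$
On cell $j$, this is a positive multiple of $\xi_{p,j}$.

Place the units in the heads and apply Lemma A.4. Suppose $\Phi(A,q)=\Phi(A',q')$. Then $q=q'$ by (7). At most $\nu$ units miss $q$, and at most $N/(kr)$ miss $A$. By (8), some unit $p$ has $A\in X_p'$ and $\chi_{p,j}(q)>0$ for some $j$.

By (4), either $\operatorname{dist}(A,A')<\Delta$ or $G(A,q_{p,j})=G(A',q_{p,j})$. In both cases,
$$\|G(A,q)-G(A',q)\|_\infty\le\varepsilon/2.$$
Lemma A.2 now supplies the readout. The shared parameters do not depend on $G$.

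It remains to fit units satisfying (8) into the heads. Unused entries are set to zero.

*Condition (a).* Use one unit per head, with $U=H$, $k=d_h$, and $r=\lfloor(d_h-c-1)/2\rfloor\ge1$. Then
$$kr\ge\frac{d_h(d_h-c-2)}2>\frac{(d_h-c-2)^2}2\ge\frac N{H-\nu}.$$

*Condition (b).* Put $b=\nu+1$ and $C=2b^3(2c+4)^2(c+3)$.

If $d_h\ge b(2c+4)$, divide each moment matrix into $b$ diagonal blocks of size $k=\lfloor d_h/b\rfloor$, and stack their queries. Take $U=Hb$ and $r=\lfloor(k-c-1)/2\rfloor\ge k/4$. Since $U-\nu\ge H$ and $k\ge d_h/(2b)$,
$$(U-\nu)kr\ge\frac{Hd_h^2}{16b^2}>N.$$

If $d_h<b(2c+4)$, then $H\ge2b(c+3)N\ge(c+3)(N+\nu+1)$. Take $k=r=1$ and $U=N+\nu+1$. Spread each unit across $c+3$ heads, using one entry per head. Again (8) holds. □

*Proof of Corollary 3.2.* Extend $g_h$ continuously to $\mathfrak P\times X\times Q$ by Tietze's theorem. Its task sections form a compact family. Choose a finite $\varepsilon/3$-net of this family, and apply Theorem 3.1 to the net with tolerance $\varepsilon/3$.

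Equations (1)–(2) are continuous in the values of $x$ and $Z$. Sufficiently small uniform perturbations of $x$ and $Z$, followed by a sufficiently small perturbation of $\rho$ on the resulting compact range, therefore add error at most $\varepsilon/3$. Since the net is finite, one tolerance for $x$ serves all its members.

We use two facts from Anonymous (2026, Lemmas A.3 and A.4). First, for any continuous map on $Q$, any tolerance, and any $\delta$, finitely many independent Gaussian Fourier features approximate that map linearly with probability at least $1-\delta$. Second, one-hidden-layer GELU networks are uniformly dense in the continuous maps on a compact Euclidean set. Apply the first fact to $x$ and the second to each $Z$ and $\rho$. Adding the discretization error $\omega(e_h)$ completes the proof. □

### A.6 Proof of Theorem 3.3

We use two classical theorems (Matoušek, 2003).

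- **Van Kampen–Flores.** Every continuous map from the $N$-skeleton of the $(2N+2)$-dimensional simplex to $\mathbb R^{2N}$ identifies two points in disjoint faces.
- **Borsuk–Ulam.** Every continuous map $S^{N-1}\to\mathbb R^{N-1}$ identifies an antipodal pair.

The moments define a continuous map $X\to\mathbb R^{Hd_h^2}$. By (2), inputs with equal moments have equal predictions at every query. The error is thus at least half the uniform distance between their targets. It suffices to use one output channel, with
$$G(A,q)=\sum_aA_a\psi_a(q),\qquad \psi_a\in C(Q;[0,1]).$$

*Part (a).* Let $A_a$ be barycentric coordinates, so $0\le G\le1$. Van Kampen–Flores gives inputs $A,A'$ with equal moments and disjoint supports.

Choose distinct queries $q_b$ and functions with $\psi_a(q_b)=\mathbf 1_{a=b}$. Some $a$ has $A_a\ge1/(N+1)$ and $A_a'=0$. The targets differ by at least $1/(N+1)$ at $q_a$.

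If $|Q|\ge2^{2N+3}$, instead choose a distinct query $q_S$ for each vertex subset $S$, with $\psi_a(q_S)=\mathbf 1_{a\in S}$. For $S=\operatorname{supp}A$, the targets at $q_S$ are $1$ and $0$.

*Part (b).* Choose $\psi_1,\dots,\psi_N$ with disjoint supports and $\psi_a(q_a)=1$. Borsuk–Ulam, applied to the boundary of the cube, gives a boundary point $A$ with the same moments as $\mathbf 1-A$. Some coordinate $A_a$ is $0$ or $1$, so the targets differ by $1$ at $q_a$. □

### A.7 Proof of Theorem 3.4

*Part (a).* Constants $C$ in this proof depend only on $N,H,d_h$. Put $J=\lfloor1/(6\varepsilon)\rfloor$ and $T=J^N$. Choose $T$ inputs and $J$ queries, with separation at least $6\varepsilon$ in each set.

Every array in $\{-3\varepsilon,3\varepsilon\}^{T\times J}$ is $1$-Lipschitz on the product grid. It extends to a $1$-Lipschitz operator by the formula $G(z)=\min_y\{G(y)+\|z-y\|_2\}$, with $y$ ranging over the grid.

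Let $\Gamma_0=c_0\varepsilon^{1-N/w}$, with $c_0$ to be chosen. For small $\varepsilon$ we have $\Gamma_0\ge1$. Suppose each of the $2^{TJ}$ operators has a decoder with error at most $\varepsilon$ and gain at most $\Gamma_0$. On the grid, its predictions have the correct signs and magnitude at least $2\varepsilon$.

At each selected query, rescale the vectors $u_\ell$ by a common factor and compensate in $\rho_q$. We may then assume $\|u_\ell\|_2\le1$ and $\operatorname{Lip}(\rho_q)\le\Gamma_0$. If all these vectors vanish, replace $\rho_q$ by the constant $\rho_q(0)$.

Round all moment and query entries to multiples of $\eta=\varepsilon/(C\Gamma_0)$. Multiply the rounded objects, and round the products in the same way. Because $\|M_\ell\|_F\le d_h$, a large enough $C$ places the resulting lattice point $z(A,q)\in\mathbb R^w$ within $\varepsilon/\Gamma_0$ of $o(A,q)$. There are at most $(C\Gamma_0/\varepsilon)^w$ possible lattice points.

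If $z(A,q)=z(A',q)$, the two predictions differ by at most $2\varepsilon$, so their signs agree. The whole sign array is therefore determined by three objects:

- the rounded moments at the $T$ inputs;
- the rounded vectors at the $J$ queries;
- for each query, a table of signs on the possible lattice points.

Counting these descriptions gives
$$TJ\le C(T+J)\log(C\Gamma_0/\varepsilon)+J(C\Gamma_0/\varepsilon)^w.$$
The last term equals $J(Cc_0)^w\varepsilon^{-N}$, which is at most $TJ/2$ for a sufficiently small $c_0$. The first term is $O((T+J)\log(1/\varepsilon))=o(TJ)$. This is a contradiction for small $\varepsilon$.

*Part (b).* Pad $A$ with zeros and split it into $H$ blocks $A^{(\ell)}\in\mathbb R^{d_h}$. With $e_1$ the first standard basis vector, apply Lemma A.4 to
$$\tilde M_\ell=e_1(A^{(\ell)})^\top,\qquad \tilde u_\ell=e_1,\qquad \kappa=\frac1{4\sqrt{d_h}}.$$
The readout receives $q$ and $\kappa A$ in separate coordinates. It divides the latter by $\kappa$, projects both onto their cubes, and evaluates $G$. This is exact and has gain at most $1/\kappa$. □

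### A.8 Summary of the Analysis

Lemma A.3 lets a $k\times(2r+1+c)$ moment matrix handle $kr$ cell families for any number of queries. Separated covers require more than $N$ families and $\nu$ spare units, which gives the upper bound in (3). Van Kampen–Flores gives the lower bound. Bounded gain limits how many attention outputs a query can distinguish, and this restores the linear threshold $Hd_h\ge N$.
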